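# Laplace deconvolution with unknown delays and the limits of pooling voxels in Dynamic Contrast Enhanced imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Laplace deconvolution from $N$ curves, each with its own unknown delay, observed on a finite interval in Gaussian white noise of level $\varepsilon\le1$. The kernel is known and has order $r\ge1$. The unknown functions are scaled survival functions of Hölder smoothness $s\ge1$ that vanish before the end of the interval. Their initial values, the blood flows, are bounded away from zero.

When all curves share one function, we find the minimax risks for this function and for its blood flow, up to constants, for all $N$ and $\varepsilon$. The delays cost nothing until $N$ reaches $\varepsilon^{-(2s+2r-1)}$. The error then stalls at $\varepsilon^s$, apart from a logarithmic factor that we determine, while $N$ grows by a further factor $\varepsilon^{-(2r-1)}$. Finally it decreases as $(\varepsilon^5/N)^{s/(2s+4r+3)}$.

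When each curve has its own function, with flow $\beta_j$, and $\varepsilon$ is fixed, we characterize the continuous $\varphi$ for which the average of the $\varphi(\beta_j)$ can be estimated at a polynomial rate in $N$. They are the entire functions of finite order with $\varphi'(0)=0$. This excludes the mean blood flow. Its minimax error is $\exp\{-\Theta(\log N/\log\log N)\}$, although it is polynomial when the delays are known.

## 1 Introduction

Suppose that $N$ curves are observed according to
$$
dY_j(t)=(g*f_j)(t-\delta_j)\,dt+\varepsilon\,dW_j(t),\qquad 0\le t\le T,\quad j=1,\dots,N. \tag{1.1}
$$
The functions $g$ and $f_j$ vanish on the negative half-line, so that $*$ is the Laplace convolution, and the $W_j$ are independent Brownian motions. The kernel $g$ and the noise level $\varepsilon$ are known. The functions $f_j$ and the delays $\delta_j\in[0,D]$ are not.

In Dynamic Contrast Enhanced (DCE) imaging, $Y_j$ records the enhancement of the $j$-th voxel, $g$ is the arterial input function, and $\delta_j$ is the time the contrast agent needs to reach the voxel. Moreover $f_j=\beta_j(1-F_j)$, where $F_j$ is the distribution function of the sojourn time. The number $\beta_j=f_j(0)$ is the tissue blood flow.

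Comte, Cuenod, Pensky and Rozenholc (2017) derive this model for one voxel in discrete time. They regard the delay as measurable with a small error and set it to zero. They single out the blood flow as the quantity of greatest medical interest, and leave its better estimation to future work.

One voxel is noisy, so the natural way to gain accuracy is to pool a region. Pooling averages the noise, but every added voxel brings a new unknown delay, whose error does not shrink. We determine how much pooling can achieve.

### Laplace deconvolution without delays

Abramovich, Pensky and Rozenholc (2013) obtain minimax rates for a single curve. Comte *et al.* (2017) prove an oracle inequality for an estimator based on Laguerre functions, and Vareschi (2015) allows noise in the kernel. Benhaddou, Pensky and Rajapakshage (2019) pool voxels through spatial smoothness. None of these risk bounds involves an unknown delay for each voxel.

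### Delays in a single curve

Delay and dispersion are known sources of bias in blood flow (Calamante, Gadian and Connelly, 2000), and delay-insensitive algorithms are in use (Wu *et al.*, 2003). For one curve, $\delta$ and $\beta$ are the location and the size of an indirectly observed jump. Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) give the minimax theory of such problems.

### Shifted curves and multi-reference alignment

The closest statistical work concerns a common template observed under shifts. Bigot and Gadat (2010) obtain deconvolution rates when the law of the shifts is known. When it is unknown, Bontemps and Gadat (2013) prove logarithmic lower bounds over Sobolev classes. Bigot and Gendre (2013) show that aligning and averaging attains the rate for known shifts if there are not too many curves. Their bound contains an alignment term that does not decrease with the number of curves.

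Abbe *et al.* (2019) recover a finite-dimensional signal from its first two moments. Al-Ghattas, Little, Sanz-Alonso and Sweeney (2025) give upper bounds for a functional method based on second moments. Bandeira, Niles-Weed and Rigollet (2020) and Dou, Fan and Zhou (2024) obtain minimax rates for band-limited signals under uniform rotations. These papers do not give the nonparametric risk jointly in $N$ and $\varepsilon$, and they do not allow each curve its own template.

### Present results

We work under Assumptions (A1) and (A2) below. The kernel has order $r\ge1$. Each $f_j$ is nonincreasing, has smoothness $s\ge1$, has a flow bounded away from zero, and washes out within the observation window.

Theorem 1 treats a homogeneous region, $f_1=\dots=f_N=f$, for every $N\ge1$ and $\varepsilon\le1$. Put
$$
N_1=\varepsilon^{-(2s+2r-1)},\qquad N_2=\varepsilon^{-(2s+4r-2)},\qquad K=\log(e+N/N_1).
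$$
The minimax errors have the following orders.

| Number of voxels | $L^2$ error for $f$ | Error for $\beta$ |
|---|---|---|
| $N\le N_1$ | $(\varepsilon^2/N)^{s/(2s+2r+1)}$ | the same |
| $N_1\le N\le N_2$ | $\varepsilon^sK^{-s/2}$ | $\varepsilon^sK^{-3s/2}$ |
| $N\ge N_2K^{3(2s+4r+3)/2}$ | $(\varepsilon^5/N)^{s/(2s+4r+3)}$ | the same |

The first line is the rate for known delays. The second is a plateau, on which no method gains more than a logarithm from a polynomial increase in the number of voxels. The theorem also covers the short range between the last two lines.

Theorem 2 treats a heterogeneous region at a fixed noise level. It bounds the risk for $N^{-1}\sum_j\varphi(\beta_j)$ from both sides in terms of the best approximation of $\varphi$ by polynomials *without a linear term*. As a consequence, the root mean square of the flows can be estimated at a polynomial rate, and their mean cannot.

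Section 2 constructs the statistics on which our estimators are based. Sections 3 and 4 state the results for homogeneous and heterogeneous regions, and Section 5 discusses them. The main proofs are in Section 6, and the lemmas are proved in the Appendix.

## 2 Removing the kernel and the delays

### 2.1 Notations and assumptions

We write $u^*(\omega)=\int e^{-i\omega t}u(t)\,dt$ and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. The norm and scalar product of $L^2(\mathbb R)$ are $\|u\|$ and $(u,v)$, and $\|u\|_\alpha^2=\int|u^*|^2\langle\omega\rangle^{2\alpha}d\omega$. For a function $G$ of the frequency, $\|G\|_{\le\Omega}$ and $\|G\|_{>\Omega}$ are its $L^2$ norms over $|\omega|\le\Omega$ and $|\omega|>\Omega$. The unit mass at zero is denoted by $\iota$.

Throughout, $0<\varepsilon\le1$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $g$, $T$, $D$ and the class $\mathcal F$ below.

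**(A1)** There are a real $r\ge1$, a number $B\ne0$ and $k\in L^1[0,T]$ such that $g=Bg_r+k*g_r$ on $[0,T]$, where $g_r(t)=t^{r-1}e^{-t}/\Gamma(r)$.

For integer $r$ this holds if $g^{(r-1)}$ is absolutely continuous, $g^{(r-1)}(0)=B$, and the lower derivatives vanish at zero: take $k=(1+d/dt)^rg$. Thus (A1) covers the kernels of Comte *et al.* (2017), without their condition on the zeros of the Laplace transform. It also covers $t^{r-1}e^{-bt}$ for real $r\ge1$. We extend $k$ by zero and $g$ by the same formula, so that $|g^*(\omega)|\le C\langle\omega\rangle^{-r}$.

Let $s\ge1$, let $m$ be the integer with $m<s\le m+1$, and let $I=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. Let $D,S>0$ satisfy $D+S<T$.

**(A2)** Each $f_j$ belongs to the class $\mathcal F$ of functions $f$ that vanish outside $[0,S]$, have $f(0)\in I$, and on $[0,\infty)$ are nonincreasing and satisfy
$$
|f^{(l)}|\le L\quad(0\le l\le m),\qquad |f^{(m)}(t)-f^{(m)}(t')|\le L|t-t'|^{s-m}.
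$$

We take $L$ large enough for the class to be nondegenerate. Precisely, fix a smooth nonincreasing $\phi$ on $[0,\infty)$ with $\phi(0)=1$, $\phi'<0$ on $[0,S/2]$ and $\phi=0$ on $[S,\infty)$. We assume that $\beta_+\phi$ satisfies the above bounds with $L/2$.

The class $\mathcal F$ is convex and compact in $L^2$. Its members are $L$-Lipschitz on $[0,\infty)$ and satisfy $|f^*(\omega)|\le C/\langle\omega\rangle$. We put
$$
V=\int f\in[V_0,\beta_+S],\quad V_0=\frac{\beta_-^2}{2L},\qquad \mu=\frac1V\int tf(t)\,dt\in[0,S].
$$
For the rest of this section, all $f_j$ equal $f$, and $\beta=f(0)$.

### 2.2 Inversion of the kernel

**Lemma 1.** *Let $dY=(g*u)\,dt+\varepsilon\,dW$ on $[0,T]$, where $u$ is bounded and vanishes on $(-\infty,0)$. For every smooth $\psi$ with compact support in $(-\infty,T)$ there is a Gaussian statistic $Y[\psi]$, linear in $\psi$, with mean $\int u\psi$ and a known variance not exceeding $C\varepsilon^2\|\psi\|_r^2$.*

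We use Gaussian sample splitting (see Nemirovski, 2000). If $W^1,\dots,W^n$ are simulated Brownian motions with average $\overline W$, then the processes $Y+\sqrt n\,\varepsilon(W^l-\overline W)$ are independent copies of the observation with noise level $\sqrt n\,\varepsilon$. Our losses are convex, so the randomization can be averaged out at the end.

Fix a smooth $\chi$ with compact support in $(-\infty,T)$ and equal to one on $[0,D+S]$. From one copy of the data, form
$$
X_j(\omega)=Y_j[\chi e^{-i\omega t}]=f^*(\omega)e^{-i\omega\delta_j}+\varepsilon\zeta_j(\omega).
$$
Multiplication by $\chi$ is bounded for $\|\cdot\|_r$. Hence, for every bounded $a$ with compact support,
$$
\mathbb E|\zeta_j(\omega)|^2\le C\langle\omega\rangle^{2r},\qquad
\mathbb E\Big|\int a\zeta_j\Big|^2\le C\int|a|^2\langle\omega\rangle^{2r}d\omega. \tag{2.1}
$$
A second copy gives $X_j'$, with noise $\zeta_j'$.

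### 2.3 Correction for the delays

From a third copy, let $\hat V$ be the projection of $N^{-1}\sum_jY_j[\chi]$ on $[V_0,\beta_+S]$. Then $\mathbb E(\hat V-V)^2\le C\varepsilon^2/N$. From a fourth copy, let $U_j=Y_j[t\chi]$. This variable is normal with mean $V(\delta_j+\mu)$ and known variance $\sigma^2$, and $\sigma^2/V_0^2\le c_0\varepsilon^2$ for a constant $c_0$.

The noise in $U_j/\hat V$ is conditionally Gaussian, so it can be deconvolved as in Stefanski and Carroll (1990). Define
$$
e_j(\omega)=\exp\Big\{\frac{i\omega U_j}{\hat V}+\frac{\omega^2\sigma^2}{2\hat V^2}\Big\},\qquad
\bar e(\omega)=\frac1N\sum_je_j(\omega)e^{-i\omega\delta_j}.
$$
Our first- and second-order statistics are
$$
\tilde f(\omega)=\frac1N\sum_jX_j(\omega)e_j(\omega),\qquad
\tilde Q(\omega,\nu)=\frac1N\sum_jX_j(\omega)\overline{X_j'(\omega-\nu)}\,e_j(\nu).
$$
We call this construction from four copies a *replicate*. Three independent replicates will suffice.

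**Lemma 2.** *Let $\Xi(\omega)=\tilde f(\omega)-f^*(\omega)e^{i\omega\mu}$. Then*
$$
\mathbb E|\bar e(\omega)-e^{i\omega\mu}|^2\le C\frac{\varepsilon^2\omega^2}{N}e^{c_0\varepsilon^2\omega^2}, \tag{2.2}
$$
$$
\mathbb E|\Xi(\omega)|^2\le C\frac{\varepsilon^2}{N}\langle\omega\rangle^{2r}e^{c_0\varepsilon^2\omega^2},\qquad
\mathbb E\Big|\int a\,\Xi\Big|^2\le C\frac{\varepsilon^2}{N}\int|a|^2\langle\omega\rangle^{2r}e^{c_0\varepsilon^2\omega^2}d\omega. \tag{2.3}
$$

The bounds for $\tilde f$ explode beyond the frequency $1/\varepsilon$. In $\tilde Q$, only the difference $\nu$ of the two frequencies has to stay below that level.

### 2.4 What second moments determine

Fix a smooth probability density $\vartheta$ supported in $[1,2]$. Put $\vartheta_h(\omega)=h\vartheta(h\omega)$ and
$$
\kappa_h(\omega,\nu)=\frac{\omega^{m+1}(\omega-\nu)^{m+1}}{(2m)!}\,\vartheta_h^{(2m)}(\omega),\qquad 0\le\nu\le\frac1{2h}.
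$$
Then $|\kappa_h|\le C/h$, and $\kappa_h$ vanishes unless $1/h\le\omega\le2/h$.

**Lemma 3.** *(i) Uniformly in $f\in\mathcal F$, $h\le1$ and $0\le\nu\le1/(2h)$,*
$$
\int\kappa_h(\omega,\nu)f^*(\omega)\overline{f^*(\omega-\nu)}\,d\omega=\beta^2+O(h^s).
$$
*(ii) If $u$ is a difference of two members of $\mathcal F$, then $\|u^*\|_{>\Omega}\le\eta\|u\|+C_\eta\Omega^{-s}$ for all $\eta>0$ and $\Omega\ge1$. In particular, $\|u\|\le C(\|u^*\|_{\le\Omega}+\Omega^{-s})$.*

To recover all of $f$, we use its jump at zero as a reference signal. Let $\varpi$ be the triangular probability density on $[-\nu_0,\nu_0]$, where $\nu_0=2\pi L/(\beta_-\varepsilon)$. Set
$$
A_f(\omega)=\int\varpi(\nu)\,i(\omega-\nu)f^*(\omega-\nu)\,d\nu,\qquad G_f=f^*\overline{A_f}.
$$

**Lemma 4.** *For $f_1,f_2\in\mathcal F$ and $\Omega\ge2\nu_0$,*
$$
\|f_1-f_2\|\le C\Big(\|G_{f_1}-G_{f_2}\|_{\le\Omega}+\Big|\int(f_1-f_2)\Big|+\Omega^{-s}\Big).
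$$

## 3 The minimax risk in a homogeneous region

Let $f_1=\dots=f_N=f$, and define
$$
R_f=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|,\qquad R_\beta=\inf_{\hat\beta}\sup\mathbb E|\hat\beta-f(0)|.
$$
The suprema run over $f\in\mathcal F$ and $\delta_1,\dots,\delta_N\in[0,D]$. With $K=\log(e+N\varepsilon^{2s+2r-1})$, put
$$
h_1=\Big(\frac{\varepsilon^2}{N}\Big)^{\frac1{2s+2r+1}},\qquad
h_2=\Big(\frac{\varepsilon^5}{N}\Big)^{\frac1{2s+4r+3}},\qquad
H_\gamma=\max\{h_1,\min(\varepsilon K^{-\gamma},h_2)\}.
$$

**Theorem 1.** *Under (A1) and (A2), for all $N\ge1$ and $0<\varepsilon\le1$,*
$$
cH_{1/2}^{\,s}\le R_f\le CH_{1/2}^{\,s},\qquad cH_{3/2}^{\,s}\le R_\beta\le CH_{3/2}^{\,s}.
$$

The table in the Introduction follows from $h_1=\varepsilon(N_1/N)^{1/(2s+2r+1)}$ and $h_2=\varepsilon(N_2/N)^{1/(2s+4r+3)}$.

**Remark 1.** With known delays, both risks have order $h_1^s$. Indeed, the average of the realigned curves is a single curve on $[0,T-D]$ with noise level $\varepsilon/\sqrt N$, to which Theorem 1 applies. The matching lower bound is proved in Section 6.3.

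The lower bounds in Theorem 1 rest on the following inequality.

**Proposition 1.** *Assume (A1) and fix $f_0\in\mathcal F$. For every $u$ with $f_0+u\in\mathcal F$ and $\|u\|_{-r}\le\varepsilon^2$, one can choose a distribution of the delay on $[0,D]$ with the following property. The law $\mathbb P_u$ of one curve, with function $f_0+u$ and a delay drawn from this distribution, satisfies*
$$
\chi^2(\mathbb P_u,\mathbb P_0)\le\frac C{\varepsilon^2}\int|u^*(\omega)|^2\langle\omega\rangle^{-2r}\Big\{e^{-c\varepsilon^2\omega^2}+\varepsilon^{-3}\langle\omega\rangle^{-2r-2}\Big\}d\omega. \tag{3.1}
$$

The factor in braces bounds the fraction of the information at frequency $\omega$ that survives the delay. It comes from a compound Poisson law whose Lévy density is proportional to the power spectrum of the signal. That law has a Gaussian bulk and a polynomial tail. Near $|\omega|=1/\varepsilon$ the factor drops from order $1$ to order $\varepsilon^{2r-1}$, which explains the length $N_2/N_1$ of the plateau.

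## 4 Regional averages in a heterogeneous region

We now allow arbitrary $f_1,\dots,f_N\in\mathcal F$. Here $\varepsilon$ is fixed and the constants may depend on it. For a continuous $\varphi:I\to\mathbb R$, let
$$
R_N(\varphi)=\inf_{\hat\Phi}\ \sup_{f_j\in\mathcal F,\ \delta_j\in[0,D]}\ \mathbb E\Big|\hat\Phi-\frac1N\sum_j\varphi(\beta_j)\Big|,
$$
$$
E_n(\varphi)=\min\Big\{\max_I|\varphi-p|:\ p\text{ a polynomial},\ \deg p\le n,\ p'(0)=0\Big\}.
$$
Put $n_N=\log N/\log\log N$.

**Theorem 2.** *Assume (A1) and (A2), and fix $\varepsilon$. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all continuous $\varphi:I\to[-1,1]$,*
$$
\frac{c\,E_{\lceil5n_N\rceil}(\varphi)}{(\log N)^{2s+1}}-N^{-1/2}\ \le\ R_N(\varphi)\ \le\ E_{\lfloor n_N/5\rfloor}(\varphi)+N^{-c}.
$$

**Corollary 1.** *Under the same assumptions, the following hold.*

*(i) A continuous $\varphi$ satisfies $R_N(\varphi)=O(N^{-a})$ for some $a>0$ if and only if it extends to an entire function of finite order with $\varphi'(0)=0$.*

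*(ii) For large $N$, the minimax risk for the mean flow $N^{-1}\sum_j\beta_j$ lies between $e^{-Cn_N}$ and $e^{-cn_N}$. With known delays it is $O(N^{-s/(2s+2r+1)})$.*

*(iii) The minimax risk for $(N^{-1}\sum_j\beta_j^2)^{1/2}$ has exact order $N^{-s/(2s+4r+3)}$.*

**Remark 2.** The linear term is lost for the following reason. The derivative of a delayed $f_j$ consists of an atom $\beta_j$ and a bounded part. After local smoothing, its integrated square or cube is dominated by the atom, wherever the atom lies. Its integrated first power is zero.

## 5 Discussion

Theorem 1 tells when the delays may be regarded as known, as far as rates are concerned: exactly as long as $N=O(N_1)$. Beyond that point, first-order statistics remain optimal on the plateau, and second-order statistics take over after it. On the plateau the blood flow can be estimated more accurately than the whole function. The reason is that $f$ vanishes to the left of zero, where an estimating kernel may therefore be very large.

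Theorem 2 concerns the choice of a regional summary. In large heterogeneous regions with unknown delays, the root mean square flow can be estimated far more accurately than the mean flow.

The results have several limitations. We work in white noise with a known kernel, and do not treat the discrete designs of Comte *et al.* (2017). The estimators in Theorem 1 use the parameters of $\mathcal F$, including $s$. They also use the washout condition $D+S<T$, which makes the mean of $U_j$ linear in $\delta_j$. They were designed to establish rates and have not been tested numerically. The constants in the exponent in Corollary 1(ii) are not matched.

## 6 Proofs

### 6.1 Upper bounds in Theorem 1

All estimators take values in $\mathcal F$ or in $I$, so the losses are bounded. Write $\xi_h=\varepsilon N^{-1/2}h^{-r-1/2}$.

**A pilot estimator.** Let $h_0=\max(h_1,\varepsilon)$, so that $\xi_{h_0}\le h_0^s\le h_0$. From the first replicate compute
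$$
\hat B(\nu)=\int\kappa_{h_0}(\omega,\nu)\tilde f(\omega)\overline{\tilde f(\omega-\nu)}\,d\omega,\qquad0\le\nu\le1/(2h_0).
$$
Substitute $\tilde f=f^*e^{i\omega\mu}+\Xi$. By Lemma 3(i), the term without $\Xi$ is $\beta^2e^{i\nu\mu}+O(h_0^s)$. In the two linear terms, $\Xi$ has a bounded coefficient supported on an interval of length $1/h_0$. By (2.3), their mean absolute values are at most $C\xi_{h_0}$. That of the quadratic term is at most $C\xi_{h_0}^2/h_0\le C\xi_{h_0}$.

Let $(\hat\beta_0,\hat\mu)$ minimize the average over $\nu$ of $|\hat B(\nu)-b^2e^{i\nu t}|$, over $(b,t)\in I\times[0,S]$. Put $x=\hat\mu-\mu$. The average of $|e^{i\nu x}-1|$ is at least $c\min(1,|x|/h_0)$. The triangle inequality therefore gives
$$
|\hat\beta_0-\beta|+\min(1,|x|/h_0)\le Ch_0^s+Z,\qquad Z\ge0,\quad\mathbb EZ\le C\xi_{h_0}. \tag{6.1}
$$
Let $\mathcal E=\{Z\le1/3\}$. There is a constant $C_*\ge1$ such that
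$$
|x|\le C_*h_0(h_0^s+Z)\ \text{ on }\mathcal E,\qquad\mathbb P(\mathcal E^c)\le C\xi_{h_0}. \tag{6.2}
$$
Indeed, the first bound follows from (6.1) if $Ch_0^s\le1/3$, and from $|x|\le S$ otherwise.

**A first-order estimator of $f$.** Take $\tilde f$ from the second replicate. For $h\le1$, let $\hat f_h$ minimize $\|\tilde fe^{-i\omega\hat\mu}-u^*\|_{\le1/h}$ over $u\in\mathcal F$. We have $\|f^*(e^{-i\omega x}-1)\|_{\le1/h}\le C|x|h^{-1/2}$. Lemma 3(ii), (2.3) and (6.2) give
$$
\mathbb E\|\hat f_h-f\|\le C\big(h^s+\xi_he^{c_0\varepsilon^2/(2h^2)}+h_0^{s+1}h^{-1/2}+\xi_{h_0}\big). \tag{6.3}
$$

We distinguish three cases, with $\gamma=1/2$ for $f$ and $\gamma=3/2$ for $\beta$.

**Case A: $h_1\ge\varepsilon$.** By (6.1) and (6.3), the estimators $\hat\beta_0$ and $\hat f_{h_1}$ have risks at most $Ch_1^s$.

**Case B: $h_1<\varepsilon$ and $h_2>\varepsilon K^{-\gamma}$.** The first inequality gives $N\varepsilon^{2s+2r-1}\ge ce^K$. The second gives $e^K\le e+N\le e+(K/\varepsilon)^C$. Hence
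$$
h_0=\varepsilon,\qquad\xi_\varepsilon\le C\varepsilon^se^{-K/2},\qquad K\le C\log(e/\varepsilon). \tag{6.4}
$$
Put $M=\max\{1,K/(4c_0+8)\}$ and $\Omega=\sqrt M/\varepsilon$. For $h=1/\Omega$, every term in (6.3) is at most $C\varepsilon^sK^{-s/2}$ by (6.4). This settles $f$.

For $\beta$, we build a kernel with spectrum in $[-\Omega,\Omega]$ that, on the positive half-line, is concentrated at the finer scale
$$
h=1/(2M\Omega)=\varepsilon M^{-3/2}/2.
$$
The change of variable below is the one behind the Kaiser window of signal processing.

Fix an even Schwartz function $\Psi\ge0$ with $\Psi(0)=1$ and spectrum in $[-1,1]$. Then $\Psi(z)=\Psi_0(z^2)$ with $\Psi_0$ entire, and $|\Psi(z)|\le Ce^{|z|}$. Define
$$
\mathcal K(t)=p(y)\,\Psi_0\Big(y+\frac{y^2}{4M^2}\Big)=p(t/h)\,\Psi_0\big((\Omega t+M)^2-M^2\big),\qquad y=t/h.
$$
Here $p(y)=1-\Psi_0'(0)y+y^2p_1(y)$, and the polynomial $p_1$ of degree less than $m$ is chosen so that $\int_0^\infty t^l\mathcal K(t)\,dt=0$ for $0\le l<m$. If $m=0$, we take $p_1=0$.

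The matrix of this linear system is a positive definite Gram matrix. The system depends continuously on $1/M\in[0,1]$, so the coefficients of $p$ are bounded. Consequently $\mathcal K(0)=1$, $\mathcal K'(0)=0$, and
$$
|\mathcal K^{(l)}(t)|\le Ch^{-l}(1+|t|/h)^{-s-2},\qquad t\ge-h,\quad l\le2. \tag{6.5}
$$
Moreover, $|\Psi_0(w^2-M^2)|$ is at most $Ce^M$ for real $|w|\le2M$, and at most $C|w|^{-m-3}$ for $|w|>2M$. Hence $\mathcal K$ is integrable and $\|\mathcal K\|^2\le CM^Ce^{2M}/\Omega$. Since $\mathcal K$ has exponential type at most $\Omega$, its spectrum lies in $[-\Omega,\Omega]$ by the Paley–Wiener theorem.

Using the second replicate, let $\hat\beta$ be the point of $I$ nearest to
$$
\frac1{2\pi}\int i\omega\tilde f(\omega)e^{-i\omega\hat\mu}\,\overline{\mathcal K^*(\omega)}\,d\omega.
$$
By (2.3), the contribution of $\Xi$ has second moment at most $C\xi_\varepsilon^2M^Ce^{(c_0+2)M}\le C\varepsilon^{2s}e^{-K/2}$. The remaining part equals
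$$
\int\mathcal K(t+x)\,df(t)=\beta\mathcal K(x)+\int_0^\infty\mathcal K(t+x)f'(t)\,dt.
$$
At $x=0$ this is $\beta+O(h^s)$, by Taylor's formula, the vanishing moments and (6.5). For $|x|\le h$ it differs from its value at zero by at most $C(x^2/h^2+|x|)$. For $|x|>h$ we use the boundedness of the loss.

On $\mathcal E$, (6.2) gives $\min(1,x^2/h^2)\le CM^3\varepsilon^{2s}+CM^{3/2}Z$. Altogether, by (6.4),
$$
\mathbb E|\hat\beta-\beta|\le C\big(h^s+\varepsilon^se^{-K/4}+M^3\varepsilon^{2s}+M^{3/2}\xi_\varepsilon+\varepsilon^{s+1}\big)\le C\varepsilon^sK^{-3s/2}.
$$

**Case C: $h_2\le\varepsilon K^{-\gamma}$.** Put $h=h_2$. Since $h\le\varepsilon\le1$,
$$
\frac1N\le\xi_\varepsilon^2\le\xi_h^2\le\frac{\varepsilon^3}{Nh^{2r+2}}\le\frac{\varepsilon^5}{Nh^{4r+3}}=h^{2s}. \tag{6.6}
$$
In particular $h_0=\varepsilon$ and $\mathbb P(\mathcal E^c)\le Ch^s$.

Write $m_j(\omega)=f^*(\omega)e^{-i\omega\delta_j}$. The difference $\tilde Q(\omega,\nu)-f^*(\omega)\overline{f^*(\omega-\nu)}e^{i\nu\mu}$ is the sum of four terms:
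$$
\begin{aligned}
&f^*(\omega)\overline{f^*(\omega-\nu)}\,(\bar e(\nu)-e^{i\nu\mu}),&&\frac\varepsilon N\sum_je_j(\nu)\zeta_j(\omega)\overline{m_j(\omega-\nu)},\\
&\frac\varepsilon N\sum_je_j(\nu)m_j(\omega)\overline{\zeta_j'(\omega-\nu)},&&\frac{\varepsilon^2}N\sum_je_j(\nu)\zeta_j(\omega)\overline{\zeta_j'(\omega-\nu)}.
\end{aligned} \tag{6.7}
$$
We only use $|\nu|\le C/\varepsilon$. There $|e_j(\nu)|\le C$ and the bound (2.2) is $O(1/N)$. Given the $e_j$ and the earlier replicates, each of the three sums has independent centered summands.

*Estimation of $\beta$ and $\mu$.* Let $\ell=2C_*\varepsilon$, so that $|x|\le\ell$ on $\mathcal E$. From the second replicate compute
$$
J=\int_0^{1/(2\ell)}\!\!\int b(\omega,\nu)\tilde Q(\omega,\nu)\,d\omega\,d\nu,\qquad b(\omega,\nu)=2\ell\,\kappa_h(\omega,\nu)e^{-i\nu\hat\mu}.
$$
Here $|b|\le C\varepsilon/h$ on a set of area at most $C/(\varepsilon h)$. We bound the second moments of the contributions of (6.7) to $J$.

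The first term gives $O(1/N)$. In the second and third terms, integration over $\nu$ leaves a bounded coefficient of the noise on an interval of length $O(1/h)$. They give $O(\xi_h^2)$ by (2.1). Applying (2.1) first to $\zeta_j$ and then to $\zeta_j'$, the fourth term gives at most
$$
\frac{C\varepsilon^4}{Nh^{4r}}\iint|b|^2\le\frac{C\varepsilon^5}{Nh^{4r+3}}.
$$
By Lemma 3(i) and (6.6),
$$
\mathbb E\Big|J-\beta^2e^{-iy}\frac{\sin y}y\Big|\le Ch^s,\qquad y=\frac x{4\ell}.
$$
The map $(\beta,y)\mapsto\beta^2e^{-iy}\sin y/y$ has a Lipschitz inverse on $I\times[-\frac14,\frac14]$. Choose $(\hat\beta,\hat y)$ in this rectangle with image nearest to $J$, and set $\hat\mu'=\hat\mu-4\ell\hat y$. Then
$$
\mathbb E\big[\,|\hat\beta-\beta|+|\hat\mu'-\mu|/\varepsilon\ ;\ \mathcal E\,\big]\le Ch^s. \tag{6.8}
$$
This settles $\beta$.

*Estimation of $f$.* Let $\Omega=\max(1/h,2\nu_0)$, so that $\Omega\le C/h$. From the third replicate compute
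$$
\tilde G(\omega)=-i\int\varpi(\nu)(\omega-\nu)e^{-i\nu\hat\mu'}\tilde Q(\omega,\nu)\,d\nu,\qquad|\omega|\le\Omega.
$$
Apart from the terms (6.7), this differs from $G_f(\omega)$ by at most $C|f^*(\omega)|\,|\hat\mu'-\mu|/\varepsilon$. Since $\int\varpi^2\le C\varepsilon$, the four terms contribute second moments bounded by constant multiples of
$$
\frac{|f^*(\omega)|^2}N,\qquad\frac{\varepsilon^2\langle\omega\rangle^{2r}}N,\qquad\frac{\varepsilon^3|f^*(\omega)|^2}{Nh^{2r+2}},\qquad\frac{\varepsilon^5\langle\omega\rangle^{2r}}{Nh^{2r+2}}.
$$
By (6.6), each of these has integral $O(h^{2s})$ over $|\omega|\le\Omega$.

Let $\hat f$ minimize $\|\tilde G-G_u\|_{\le\Omega}+|\hat V-\int u|$ over $u\in\mathcal F$. Lemma 4 and (6.8) give $\mathbb E\|\hat f-f\|\le Ch^s$. $\square$

### 6.2 Proof of Proposition 1

We may let the curve be observed on the whole line, since this can only increase the divergence. Let $P_a$ be the law of unit white noise with drift $a\in L^2(\mathbb R)$. Put
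$$
v=g*u/\varepsilon,\qquad a^\theta=g*f_0/\varepsilon+\theta v,\qquad0\le\theta\le1.
$$
A subscript $\tau$ denotes a shift by $\tau$. We have $\|v\|\le C\varepsilon$ and $\|a^0\|\le C/\varepsilon$, and $\mathcal F$ is convex. Therefore
$$
\big|\|a^\theta\|^2-\|a^0\|^2\big|\le C,\qquad|(a^\theta)^*(\omega)|\le\frac{C}{\varepsilon\langle\omega\rangle^{r+1}},\qquad\|a^\theta_\tau-a^\theta_{\tau'}\|\le\frac{C|\tau-\tau'|}\varepsilon. \tag{6.9}
$$

**Step 1: a base law for the delay.** Let $n=\lceil2(r+1)\log(e/\varepsilon)\rceil$ and $b=c\varepsilon/\sqrt n$, with the constant $c\le1$ so small that $nb\le D/2$. Let $\rho$ be the density of $D/2$ plus a sum of $n$ independent uniform variables on $[-b,b]$. It is supported in $[0,D]$ and has variance at most $\varepsilon^2$.

We have $|\rho^*(\omega)|=|\sin(b\omega)/(b\omega)|^n$. This is at most $e^{-nb^2\omega^2/6}$ for $|b\omega|\le\pi$. Otherwise it is at most $\pi^{r+1-n}|b\omega|^{-r-1}\le C|\omega|^{-r-1}$. Hence
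$$
|\rho^*(\omega)|^2\le e^{-c\varepsilon^2\omega^2}+C\langle\omega\rangle^{-2r-2},\qquad\int|\rho^*|^2\le C/\varepsilon. \tag{6.10}
$$
Below, $\tau$ and $\tau'$ are independent with density $\rho$.

**Step 2: tilting the law of the delay.** As in Bandeira *et al.* (2020), we compare a mixture with the Gaussian law centered at its mean, here $\bar a=\mathbb Ea^0_\tau$. Centering destroys translation invariance, and we restore it by a tilt. Define the finite measures
$$
\tilde P_\theta=\mathbb E\Big[\exp\big\{(a^\theta_\tau,\bar a)-\tfrac12\|a^0\|^2-\tfrac12\|\bar a\|^2\big\}\,P_{a^\theta_\tau}\Big].
$$
Let $Z_\theta$ be their masses and $p_\theta$ their densities with respect to $P_{\bar a}$. We take $\mathbb P_0=\tilde P_0/Z_0$ and $\mathbb P_u=\tilde P_1/Z_1$. Note that $\mathbb P_0$ does not depend on $u$.

The exponent equals $-\frac12\|a_\tau^\theta-\bar a\|^2+\frac12(\|a^\theta\|^2-\|a^0\|^2)$, and $\mathbb E\|a^\theta_\tau-\bar a\|^2\le C$ by (6.9). Thus $Z_0\le1$, and Jensen's inequality gives
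$$
Z_1\ge c,\qquad p_0\ge\exp\{-\mathbb E\|a_\tau^0-\bar a\|^2\}\ge c.
$$
Consequently,
$$
Z_1^2\chi^2(\mathbb P_u,\mathbb P_0)+(Z_1-Z_0)^2=Z_0\int\frac{(p_1-p_0)^2}{p_0}\,dP_{\bar a}\le C\int(p_1-p_0)^2dP_{\bar a}.
$$
By the choice of the tilt, $\int p_\theta p_{\theta'}\,dP_{\bar a}=\mathbb E\exp\{(a_\tau^\theta,a_{\tau'}^{\theta'})-\|a^0\|^2\}$. Differentiating in $\theta$ and $\theta'$ gives the squared norm of $\partial_\theta p_\theta$. Writing $a=a^\theta$ and using (6.9), we obtain
$$
\chi^2(\mathbb P_u,\mathbb P_0)\le C\sup_\theta\mathbb E\Big[\big\{(v_\tau,v_{\tau'})+(v_\tau,a_{\tau'})(a_\tau,v_{\tau'})\big\}e^{(a_\tau,a_{\tau'})-\|a\|^2}\Big]. \tag{6.11}
$$

**Step 3: a compound Poisson representation.** Let $\Sigma$ be the sum of the points of a Poisson process with the even intensity $\Lambda=|a^*|^2/(2\pi)$. By (6.9), $\Lambda(x)\le C\varepsilon^{-2}\langle x\rangle^{-2r-2}$. By Parseval's identity, the exponential in (6.11) is the characteristic function of $\Sigma$ at $\tau'-\tau$.

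Put $\mathcal A(\omega)=\mathbb E|\rho^*(\omega+\Sigma)|^2$. Then $\mathcal A\le1$ and $\int\mathcal A\le C/\varepsilon$. The expectation in (6.11) equals
$$
\frac1{2\pi}\int|v^*|^2\mathcal A+\frac1{4\pi^2}\iint(v^*\overline{a^*})(\omega)\,(a^*\overline{v^*})(\omega')\,\mathcal A(\omega+\omega')\,d\omega\,d\omega'.
$$
By Young's inequality, the double integral is at most $C\varepsilon^{-3}\int|v^*|^2\langle\omega\rangle^{-2r-2}$ in modulus. It remains to show that
$$
\mathcal A(\omega)\le C\big(e^{-c\varepsilon^2\omega^2}+\varepsilon^{-3}\langle\omega\rangle^{-2r-2}\big). \tag{6.12}
$$

**Step 4: proof of (6.12).** We truncate the jumps, as in the Fuk–Nagaev inequalities (Nagaev, 1979). Let $k=8r+8$. Since $\mathcal A\le1$, we may assume that $y=|\omega|/k\ge1/\varepsilon$. By Mecke's formula, the configurations with a point outside $[-y,y]$ contribute at most
$$
\int_{|x|>y}\Lambda(x)\mathcal A(\omega+x)\,dx\le C\varepsilon^{-3}y^{-2r-2}.
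$$
Let $\Sigma_0$ be the sum of the points in $[-y,y]$. The other configurations contribute at most
$$
\sup_{|x|\ge|\omega|/2}|\rho^*(x)|^2+\mathbb P(|\Sigma_0|>|\omega|/2).
$$
The supremum is covered by (6.10).

For $|x|\le y$ and $0\le z\le\log|\omega|$, we have $\cosh(zx/y)-1\le z^2x^2/(2y^2)+|\omega|x^4/y^4$. Since $r\ge1$, it follows that
$$
\log\mathbb Ee^{z\Sigma_0/y}\le\frac{C_1z^2}{\varepsilon^2y^2}+\frac{C|\omega|}{\varepsilon^2y^3}\le\frac{C_1z^2}{\varepsilon^2y^2}+C.
$$
Take $z=\min\{\log|\omega|,\,k\varepsilon^2y^2/(4C_1)\}$. Chernoff's bound gives
$$
\mathbb P(|\Sigma_0|>|\omega|/2)\le Ce^{-kz/4}\le C\big(|\omega|^{-2r-2}+e^{-\varepsilon^2\omega^2/(16C_1)}\big).
$$
This proves (6.12) and the proposition. $\square$

### 6.3 Lower bounds in Theorem 1

We use the following testing bound (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that $n\ge2$ parameter values have mutual distances at least $d$, and that the Kullback divergences of the corresponding laws from one of them are at most $(\log n)/16$. Then every estimator has maximal expected error at least $cd$.

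The delays may be drawn at random, since the risk is a supremum over them. For $N$ curves, the divergence between $f_0+u$ and $f_0$ is at most $N$ times the bound (3.1). If instead all delays are zero, it is at most $CN\varepsilon^{-2}\|u\|_{-r}^2$.

Let $f_0=(\beta_-+\beta_+)\phi/2$ and $h\le1$. Call $u$ a *perturbation* if it vanishes outside $[0,S/2]$, is smooth on $[0,\infty)$, and satisfies $|u^{(l)}|\le C\eta h^{s-l}$ for $l\le m+1$. For a small constant $\eta$, we then have $f_0+u\in\mathcal F$. The least favorable perturbation for $\beta$ is built from a Laguerre function.

**Lemma 5.** *There is $c_1>0$ such that, for every integer $M\ge1$ and every $h\le c_1M^{-2}$, some perturbation $u$ satisfies $u(0)=\eta h^s$ and*
$$
|u^*(\omega)|\le C\eta h^{s+1}\min\big(|h\omega|^{2r+1},|h\omega|^{-1}\big).
$$
*For $|\omega|\le1/(eMh)$, the same bound holds with an additional factor $e^{-M}$.*

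**The blood flow.** This perturbation satisfies $\|u\|_{-\alpha}^2\le C\eta^2h^{2s+2\alpha+1}$ for $\alpha=r$ and $\alpha=2r+1$. With zero delays, $M=1$ and $h=c_1h_1$, the divergence is at most $C\eta^2$. Hence $R_\beta\ge ch_1^s$.

Next take $M=\lceil K\rceil$ and $h=c_2\min(\varepsilon K^{-3/2},h_2)$, with $c_2$ small. Lemma 5 applies because $h_2\le N^{-1/(2s+4r+3)}$ and $K\le\log(e+N)$. Also $\|u\|_{-r}\le\varepsilon^2$ for small $\eta$.

For $|\omega|>1/(eMh)$, the Gaussian factor in (3.1) is at most $e^{-K}$. For the other frequencies, Lemma 5 supplies this factor. Therefore
$$
N\chi^2(\mathbb P_u,\mathbb P_0)\le C\eta^2N\big(\varepsilon^{-2}h^{2s+2r+1}e^{-K}+\varepsilon^{-5}h^{2s+4r+3}\big)\le C\eta^2.
$$
For small $\eta$ this gives $R_\beta\ge ch^s$. Together, the two bounds give $R_\beta\ge cH_{3/2}^s$.

**The function.** Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\psi^*$ vanishes on $[-1,1]$. For small $h$ and a binary vector $b$, put
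$$
u_b^\circ(t)=\eta h^s\sum_{l:\ lh\in[S/5,S/4]}b_l\,\psi(t/h-l).
$$
Multiply it by a fixed smooth function supported in $(0,S/2)$ and equal to one on $[S/6,S/3]$. The product $u_b$ is a perturbation. By the rapid decay of $\psi$, we have $\|u_b-u_b^\circ\|\le C\eta h^{s+2r+1}$. Hence $\|u_b\|_{-\alpha}\le C\eta h^{s+\alpha}$ for $0\le\alpha\le2r+1$.

By the Varshamov–Gilbert lemma, there are at least $e^{c/h}$ vectors $b$, including zero, for which the $u_b$ have mutual distances at least $c\eta h^s$. With zero delays and $h=c_2h_1$, the divergences are at most $C\eta^2/h$. With $h=c_2\min(\varepsilon K^{-1/2},h_2)$, we have $\|u_b\|_{-r}\le\varepsilon^2$, and (3.1) gives
$$
N\chi^2(\mathbb P_{u_b},\mathbb P_0)\le C\eta^2N\big(\varepsilon^{-2}h^{2s+2r}e^{-K}+\varepsilon^{-5}h^{2s+4r+2}\big)\le C\eta^2/h.
$$
In both cases, a small $\eta$ yields $R_f\ge ch^s$. $\square$

### 6.4 Proof of Theorem 2

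Both bounds use polynomial approximation, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

We recall three classical inequalities for a polynomial $p$ of degree at most $n$. Let $T_n$ be the Chebyshev polynomial of the interval $I$, with $\max_I|T_n|=1$. Then, for complex $z$,
$$
|p(z)|\le C^n(1+|z|)^n\max_I|p|,\qquad|p(0)|\le|T_n(0)|\max_I|p|,\qquad|p'(0)|\le2n^2\max_{[0,1]}|p|. \tag{6.13}
$$
Since the zeros of $T_n$ lie in $I$, we also have $|T_n'(0)|\ge n|T_n(0)|/\beta_+$.

**Upper bound.** Let $n=\lfloor n_N/5\rfloor$ and split the data into $n$ copies. Consider one voxel and drop its index. Fix a smooth nonzero $\psi\ge0$ supported in $[-1,1]$. For $l\ge0$ put $b=b_l=2^{-l}\min\{1,(T-D)/3\}$. For $-b\le x\le D+b$, define
$$
d_l(x)=\int\psi\Big(\frac{t-x}b\Big)df(t-\delta)=\beta\psi\Big(\frac{\delta-x}b\Big)+O(b).
$$
After integration by parts, Lemma 1 gives an unbiased estimator of $d_l(x)$ from each copy, with second moment at most $Cnb^{-2r-1}$.

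For $q\in\{2,3\}$,
$$
B_{q,l}:=\frac1{b\int\psi^q}\int_{-b}^{D+b}d_l(x)^q\,dx=\beta^q+O(b).
$$
Indeed, the error in the integrand is $O(b)$ on $|x-\delta|\le b$, and $O(b^2)$ elsewhere. Put $\Delta_{q,l}=B_{q,l}-B_{q,l-1}$, with $B_{q,-1}=0$. Then
$$
\beta^q=\sum_{l\ge0}\Delta_{q,l},\qquad|\Delta_{q,l}|\le C2^{-l}.
$$
Replacing $d_l(x)^q$ by a product of estimators from $q$ copies gives unbiased estimators $\hat\Delta_{q,l}$. Their root mean squares are at most $Cn^{3/2}2^{\alpha l}$, where $\alpha=3r+5/2$.

Every $k$ with $2\le k\le n$ can be written as $q_1+\dots+q_p$ with $q_i\in\{2,3\}$ and $p\le n/2$. Using different copies for different $i$, estimate $\beta^k$ by
$$
\sum_{l_1+\dots+l_p\le J}\ \prod_{i=1}^p\hat\Delta_{q_i,l_i},\qquad J=\Big\lfloor\frac{\log_2N}{4(\alpha+1)}\Big\rfloor.
$$
Bounding the sum of the levels, rather than each level, is the device of multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016).

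With $|l|=l_1+\dots+l_p$, the bias is at most
$$
C^p\sum_{|l|>J}2^{-|l|}\le C^p2^{-J/2}\sum_l2^{-|l|/2}\le C^n2^{-J/2}.
$$
The root mean square is at most
$$
(Cn^{3/2})^p\,2^{(\alpha+1)J}\sum_l2^{-|l|}\le C^nn^{3n/4}N^{1/4}=N^{2/5+o(1)}.
$$
The voxels are independent, and $C^n=N^{o(1)}$. Averaging over them therefore estimates $N^{-1}\sum_j\beta_j^k$ with expected error at most $N^{-c}$, uniformly in $2\le k\le n$.

The polynomial attaining $E_n(\varphi)$ has no linear term and is bounded by $2$ on $I$. By (6.13) and Cauchy's inequalities, its coefficients are $N^{o(1)}$. Substituting the moment estimators proves the upper bound.

**Lower bound.** Let $n=\lceil5n_N\rceil$. We may assume that $E_n(\varphi)>0$. Put $M=\lceil2\log N\rceil$, and let the delays be independent with the law $\rho$ of a sum of $M$ independent uniform variables on $[0,D/M]$. Then $|\rho^*(\omega)|\le e^{-M}$ for $|\omega|\ge2eM/D$.

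Take $u$ from Lemma 5 with $h=cM^{-2}$, where $c$ is so small that $1/(eMh)\ge2eM/D$. Then
$$
\|\rho*g*u\|\le CN^{-2},\qquad u(0)\ge c(\log N)^{-2s}. \tag{6.14}
$$
For small $\eta$ and $(\beta,\theta)\in I\times[0,1]$, the function
$$
f_{\beta,\theta}=(\beta-\theta u(0))\phi+\theta u
$$
belongs to $\mathcal F$ and has flow $\beta$.

By the Hahn–Banach theorem, there is a signed measure $\lambda_0$ on $I$, of total variation one, that annihilates $1,\beta^2,\dots,\beta^n$ and satisfies $\int\varphi\,d\lambda_0=E_n(\varphi)$. Let $d=\int\beta\,d\lambda_0$. Integrating $T_n$ shows that $|d|\le1/|T_n'(0)|$.

By (6.13) and the same theorem, there are measures $\lambda_1$ on $I$ and $\lambda_2$ on $[0,1]$ that represent $p\mapsto p(0)$ and $p\mapsto p'(0)$ on polynomials of degree at most $n$. Their total variations are at most $|T_n(0)|$ and $2n^2$. Put
$$
\lambda=\lambda_0\otimes\iota+\frac d{u(0)}\,\lambda_1\otimes\lambda_2.
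$$
This measure annihilates all monomials in $(\beta,\theta)$ of total degree $0,2,3,\dots,n$. In addition,
$$
\int f_{\beta,\theta}\,d\lambda=u\int\theta\,d\lambda,\qquad\int\varphi(\beta)\,d\lambda=E_n(\varphi),\qquad\|\lambda\|_{TV}\le1+\frac{2n\beta_+}{u(0)}\le C(\log N)^{2s+1}.
$$
Normalize the positive and negative parts of $\lambda$ to obtain priors $\pi_+$ and $\pi_-$. The means of $\varphi(\beta)$ under these priors differ by $\Delta=2E_n(\varphi)/\|\lambda\|_{TV}$.

Draw $(\beta,\theta)$ from $\pi_\pm$, independently for each voxel and independently of the delays. As before, we may give the observer the whole line. Let $a=(g*f_{\beta,\theta})(\cdot-\delta)/\varepsilon$, so that $\|a\|\le C$. Let $p_\pm$ be the densities of one curve with respect to the law $P_0$ of pure noise. Expanding $\int(dP_a/dP_0)(dP_{a'}/dP_0)\,dP_0=e^{(a,a')}$ gives
$$
\int(p_+-p_-)^2dP_0=\sum_{k\ge1}\frac{\|\mathbb E_+a^{\otimes k}-\mathbb E_-a^{\otimes k}\|^2}{k!}.
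$$
The term $k=1$ is $O(N^{-4})$ by (6.14). For a fixed delay, $a^{\otimes k}$ is homogeneous of degree $k$ in $(\beta,\theta)$, so the terms with $2\le k\le n$ vanish. The remaining terms sum to at most $\sum_{k>n}C^k/k!=N^{-5+o(1)}$.

The two laws of the $N$ curves are therefore at total variation distance $O(1/N)$. For large $N$, every estimator has expected distance at least $\Delta/4$ from the prior mean of $\varphi(\beta)$ under one of the priors. The expected distance between that mean and $N^{-1}\sum_j\varphi(\beta_j)$ is at most $N^{-1/2}$. Hence $R_N(\varphi)\ge\Delta/4-N^{-1/2}$. $\square$

### 6.5 Proof of Corollary 1

(i) We may rescale $\varphi$ so that $|\varphi|\le1$. We have $n_N\log n_N\sim\log N$, and $\lceil5n_N\rceil$ takes every large integer value. By Theorem 2, a polynomial rate is therefore equivalent to $E_n(\varphi)\le n^{-bn}$ for some $b>0$ and all large $n$.

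If $\varphi$ is entire of finite order and $\varphi'(0)=0$, its Taylor polynomials give such a bound. Conversely, let $p_n$ attain $E_n(\varphi)\le n^{-bn}$. By (6.13),
$$
|p_{n+1}(z)-p_n(z)|\le2n^{-bn}C^{n+1}(1+|z|)^{n+1}.
$$
Thus $p_n$ converges locally uniformly to an entire function of order at most $1/b$. The limit equals $\varphi$ on $I$ and has derivative zero at the origin.

(ii) For $\varphi(\beta)=\beta$, the number $E_n(\varphi)$ is the least value of $\max_I|p|$ subject to $\deg p\le n$ and $p'(0)=1$. By (6.13) it is at least $C^{-n}$. It is at most $1/|T_n'(0)|\le Ce^{-cn}$, because $0\notin I$. Theorem 2 gives the first claim.

With known delays, the average of the realigned curves has drift $g*\bar f$, where $\bar f=N^{-1}\sum_jf_j\in\mathcal F$. The argument of Remark 1 gives the second claim.

(iii) Estimate $N^{-1}\sum_j\beta_j^2$ by the real part of
$$
\frac1N\sum_j\int\kappa_h(\omega,0)X_j(\omega)\overline{X_j'(\omega)}\,d\omega.
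$$
The bias is $O(h^s)$ by Lemma 3(i), and the variance is $O(h^{-4r-3}/N)$ by (2.1). Take $h=N^{-1/(2s+4r+3)}$, project on $[\beta_-^2,\beta_+^2]$ and take the square root. The lower bound follows from Theorem 1, since homogeneous regions are a special case. $\square$

## Appendix: Proofs of the supplementary lemmas

**Proof of Lemma 1.** Define $w$ by $w^*=(1-i\omega)^r\psi^*$. For an integer $n>r$, it is the convolution of $(1-d/dt)^n\psi$ with $g_{n-r}(-\,\cdot)$. Hence it vanishes on $[T,\infty)$. Moreover, $\int(g_r*u)w=\int u\psi$.

Every integrable Volterra kernel on a finite interval has an integrable resolvent (Gripenberg, Londen and Staffans, 1990, Chapter 2, Theorem 3.1). Thus there is a finite measure $\lambda$ on $[0,T]$ with $\lambda*(B\iota+k)=\iota$ on $[0,T]$. It follows that $g_r*u=\lambda*g*u$ on $[0,T]$. The statistic
$$
Y[\psi]=\int_0^T\Big\{\int w(t+x)\,\lambda(dx)\Big\}dY(t)
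$$
has the required mean, and its variance is at most $\varepsilon^2\|\lambda\|_{TV}^2\|w\|^2$. $\square$

**Proof of Lemma 2.** Given $\hat V$, the $e_j(\omega)$ are independent with means $\exp\{i\omega(\delta_j+\mu)V/\hat V\}$ and variances at most $e^{c_0\varepsilon^2\omega^2}-1$. The conditional bias of $\bar e(\omega)$ is thus at most $C|\omega||\hat V-V|$, and (2.2) follows. Next,
$$
\Xi(\omega)=f^*(\omega)(\bar e(\omega)-e^{i\omega\mu})+\frac\varepsilon N\sum_je_j(\omega)\zeta_j(\omega).
$$
For the sum, both bounds in (2.3) follow from (2.1) and $|e_j|^2\le e^{c_0\varepsilon^2\omega^2}$, after conditioning on the $e_j$. The first term has second moment at most $C\varepsilon^2N^{-1}e^{c_0\varepsilon^2\omega^2}$. To bound its integral against $a$, apply the Minkowski and Cauchy–Schwarz inequalities and use $\int\langle\omega\rangle^{-2r}d\omega<\infty$. $\square$

**Proof of Lemma 3.** Let $u$ be a member of $\mathcal F$ or a difference of two members. Put $q=(u^{(m)}-u^{(m)}(0))\mathbf 1_{[0,\infty)}$. This function is Hölder of order $s-m$ on $\mathbb R$, vanishes on $(-\infty,0]$ and is constant on $[S,\infty)$. Integration by parts gives $u^*=P+R$ for $\omega\ne0$, where
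$$
P(\omega)=\sum_{l=0}^m\frac{u^{(l)}(0)}{(i\omega)^{l+1}},\qquad R(\omega)=\frac{q^*(\omega)}{(i\omega)^m}.
$$
For $|x|\le1$ we have $\|q(\cdot+x)-q\|\le C|x|^{s-m}$. Parseval's identity, applied on dyadic frequency blocks, gives
$$
\|R\|_{>\Omega}\le C\Omega^{-s},\qquad\Omega\ge1/2. \tag{A.1}
$$
Now let $a$ be smooth and supported in $[1/(2h),2/h]$, with $|a^{(l)}|\le Ch^l$ for $l\le3$. The Fourier transform of $a(\omega)(i\omega)^{-m}$ is bounded by $Ch^{m-1}(1+|t|/h)^{-3}$. Since $|q(t)|\le C|t|^{s-m}$, we get
$$
\Big|\int aR\Big|\le Ch^s. \tag{A.2}
$$

(i) Take $u=f$. The function $\omega^{m+1}(\omega-\nu)^{m+1}P(\omega)\overline{P(\omega-\nu)}$ is a polynomial of degree $2m$ with leading coefficient $\beta^2$. After $2m$ integrations by parts, the term $P\overline P$ contributes exactly $\beta^2$. The two mixed terms are $O(h^s)$ by (A.2). The term $R\overline R$ is $O(h^{2s-1})$ by (A.1), and $2s-1\ge s$.

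(ii) Taylor's formula and the equivalence of norms on polynomials give, for every $H>0$ and $l\le m$,
$$
|u^{(l)}(0)|H^{l+1/2}\le C(\|u\|+H^{s+1/2}).
$$
Taking $H=A/\Omega$ with $A\ge1$, we obtain $\|P\|_{>\Omega}\le CA^{-1/2}\|u\|+CA^s\Omega^{-s}$. Choose $A$ large and use (A.1). $\square$

**Proof of Lemma 4.** Let $\mathcal Lf$ denote the Laplace transform. We first prove a quantitative analogue of the Eneström–Kakeya theorem:
$$
c\le|(1+z)\mathcal Lf(z)|\le C,\qquad\operatorname{Re}z\ge0,\quad f\in\mathcal F. \tag{A.3}
$$
We have $|\mathcal Lf|\le V$ and
$$
z\mathcal Lf(z)=\int_0^S(1-e^{-zt})|f'(t)|\,dt,
$$
which gives the upper bound. For $|z|\le1/(2S)$, the lower bound follows from $|\mathcal Lf(z)-V|\le V/2$.

For larger $|z|$, the inequality $\operatorname{Re}e^{-zt}>1-\eta$ forces both $e^{-t\operatorname{Re}z}>1-\eta$ and $\cos(t\operatorname{Im}z)>1-\eta$. It therefore holds on a subset of $[0,S]$ of measure at most $C\sqrt\eta$. Choose $\eta$ so that this is at most $\beta_-/(2L)$. Since $|f'|\le L$ and $\int|f'|\ge\beta_-$, we get $\operatorname{Re}\{z\mathcal Lf(z)\}\ge\eta\beta_-/2$. This proves (A.3).

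Next, $w=\varpi^*$ is nonnegative, $w(0)=1$ and $\int_0^\infty w=\pi/\nu_0$. The function $A_f(\omega)$ is the value at $z=i\omega$ of
$$
f(0)+\int_0^\infty e^{-zt}w(t)f'(t)\,dt.
$$
By the choice of $\nu_0$, this analytic function has modulus between $\beta_-/2$ and $2\beta_+$ on $\operatorname{Re}z\ge0$.

Put $u=f_1-f_2$. The functions $a=\mathcal Lu/\mathcal Lf_2$ and $b=(A_{f_1}-A_{f_2})/A_{f_1}$ are thus bounded and analytic in the right half-plane. On its boundary,
$$
a+\bar b=\frac{G_{f_1}-G_{f_2}}{f_2^*\,\overline{A_{f_1}}}.
$$
Let $a_1$ be the real number $a(1)$. By Poisson's formula, $a-a_1$ is orthogonal to $a_1+\bar b$ in $L^2(d\omega/(1+\omega^2))$. Its norm in that space is therefore at most the norm of $a+\bar b$. By (A.3), this gives
$$
\|u-a_1f_2\|\le C\|G_{f_1}-G_{f_2}\|.
$$
Integrating $u-a_1f_2$ over $[0,S]$ shows that $|a_1|V_0\le|\int u|+\sqrt S\,\|u-a_1f_2\|$. Hence
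$$
\|u\|\le C\Big(\|G_{f_1}-G_{f_2}\|+\Big|\int u\Big|\Big).
$$
Finally, for $|\omega|>\Omega\ge2\nu_0$,
$$
|G_{f_1}(\omega)-G_{f_2}(\omega)|\le C|u^*(\omega)|+C\int\varpi(\nu)|u^*(\omega-\nu)|\,d\nu.
$$
Thus $\|G_{f_1}-G_{f_2}\|_{>\Omega}\le C\|u^*\|_{>\Omega/2}$. Lemma 3(ii), with a small $\eta$, completes the proof. $\square$

**Proof of Lemma 5.** Let $a=1/(Mh)$. The Laguerre function $e^{-at}L_{M-1}(at)$ has Laplace transform $z^{M-1}/(z+a)^M$. If $\lambda$ is its derivative on $(0,\infty)$, then the measure $\iota+\lambda\,dt$ has transform $(z/(z+a))^M$.

We use the identity $(e^{-x}L_n^{(l)}(x))'=-e^{-x}L_n^{(l+1)}(x)$ for generalized Laguerre polynomials, and the bound $|L_n^{(l)}(x)|\le\binom{n+l}ne^{x/2}$ for $x\ge0$ (Abramowitz and Stegun, 1964, 22.14.13). They give
$$
|\lambda^{(l)}(t)|\le(Ma)^{l+1}e^{-at/2}=h^{-l-1}e^{-at/2}.
$$
Let $\lambda_1$ be $\lambda$ times a fixed smooth cutoff with values in $[0,1]$, equal to one on $[0,S/8]$ and to zero beyond $S/4$. Since $a\ge M/c_1$, a small $c_1$ ensures that
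$$
\int|\lambda-\lambda_1|\le2Me^{-aS/16}\le e^{-M}.
$$
Hence $|1+\lambda_1^*(\omega)|\le2$ everywhere, and $|1+\lambda_1^*(\omega)|\le2e^{-M}$ for $|\omega|\le a/e$.

Fix a function $U$ that is smooth on $[0,\infty)$ and vanishes outside $[0,1]$, with $U(0)=1$ and $\int t^lU(t)\,dt=0$ for all integers $0\le l<2r+1$. Then $|U^*(\omega)|\le C\min(|\omega|^{2r+1},|\omega|^{-1})$. Put $U_h=U(\cdot/h)$ and
$$
u=\eta h^s(U_h+U_h*\lambda_1).
$$
Then $u(0)=\eta h^s$, the bounds on $u^*$ hold, and $u$ is supported in $[0,S/2]$ if $c_1\le S/4$. On $[0,\infty)$,
$$
(U_h*\lambda_1)^{(l)}=\sum_{i<l}\lambda_1^{(i)}(0)\,U_h^{(l-1-i)}+U_h*\lambda_1^{(l)}=O(h^{-l}),
$$
so $u$ is a perturbation. $\square$

## References

Abbe, E., Bendory, T., Leeb, W., Pereira, J. M., Sharon, N. and Singer, A. (2019). Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inform. Theory* **65**.

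Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electron. J. Stat.* **7**.

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Al-Ghattas, O., Little, A., Sanz-Alonso, D. and Sweeney, M. (2025). Functional multi-reference alignment via deconvolution. arXiv:2506.12201.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2**.

Benhaddou, R., Pensky, M. and Rajapakshage, R. (2019). Anisotropic functional Laplace deconvolution. *J. Statist. Plann. Inference* **199**.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* **38**.

Bigot, J. and Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Ann. Statist.* **41**.

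Bontemps, D. and Gadat, S. (2013). Bayesian methods in the Shape Invariant Model (II): identifiability and posterior contraction rates on functional spaces. arXiv:1302.2044.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

Calamante, F., Gadian, D. G. and Connelly, A. (2000). Delay and dispersion effects in dynamic susceptibility contrast MRI: simulations using singular value decomposition. *Magn. Reson. Med.* **44**.

Comte, F., Cuenod, C.-A., Pensky, M. and Rozenholc, Y. (2017). Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. *J. R. Stat. Soc. B* **79**. arXiv:1405.7107.

Dou, Z., Fan, Z. and Zhou, H. H. (2024). Rates of estimation for high-dimensional multireference alignment. *Ann. Statist.* **52**.

Goldenshluger, A., Juditsky, A., Tsybakov, A. B. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44**.

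Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Haji-Ali, A.-L., Nobile, F. and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* **132**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7**.

Nemirovski, A. (2000). *Topics in Non-Parametric Statistics*. Lecture Notes in Mathematics **1738**, Springer.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vareschi, T. (2015). Noisy Laplace deconvolution with error in the operator. *J. Statist. Plann. Inference* **157–158**.

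Wu, O., Østergaard, L., Weisskoff, R. M., Benner, T., Rosen, B. R. and Sorensen, A. G. (2003). Tracer arrival timing-insensitive technique for estimating flow in MR perfusion-weighted imaging using singular value decomposition with a block-circulant deconvolution matrix. *Magn. Reson. Med.* **50**.
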